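# Economic Dynamics with Learning: Determinate Linear Models Can Approximate Any Flow on a Closed Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares learning, with gain $1/t$ and no projection facility, in multivariate linear expectations models with Gaussian shocks. Given any smooth flow on a compact manifold without boundary, we construct a determinate, E-stable model in which a block of the agents' estimates follows an orbit of a $C^1$-close flow, in logarithmic time. This has positive probability from every admissible initial condition, and on these paths the estimates and sample moments stay bounded. In particular, the limit set of the block can be a copy of any transitive hyperbolic attractor. The models may be large and have roots near the unit circle, but limit cycles already occur for an open set of four-variable models. We also show that every stationary E-stable equilibrium of the estimated form is learned with positive probability from every admissible initial condition.

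## 1. Introduction

Two tests are commonly applied to a rational expectations equilibrium (REE). It should be determinate, and it should be stable under least squares learning (see, for example, Bullard and Mitra (2002)). The second test rests on Marcet and Sargent (1989) and on Evans and Honkapohja (1996, 1998), henceforth EH. EH showed that expectational stability (E-stability) gives local convergence without a "projection facility" holding the estimates near the REE. They also extended the global convergence theorem of Bray and Savin (1986) to multivariate models with a unique REE and exogenous regressors.

Much less is known about the global dynamics when the regressors are endogenous. Consider the multivariate model of EH, without exogenous observables:

$$y_t=\alpha+\beta y^e_{t+1}+\delta y_{t-1}+v_t,\qquad y_t\in\mathbb R^n. \tag{1.1}$$

Agents regress $y_t$ on a constant and $y_{t-1}$. Using the estimates $(a_t,b_t)$ from data through $t-1$, they forecast $y^e_{t+1}=a_t+b_ty_t$. For any fixed beliefs the economy is a first-order vector autoregression, so the regression has the correct form.

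EH associate nonconvergent paths with multiple equilibria, and they close by asking how far their results can be made non-local. Two questions arise. From which initial conditions can an E-stable REE be learned? And what else can happen when the model is determinate? A determinate REE of (1.1) is E-stable (McCallum (2007)) and has no stationary rival. One might therefore expect every nonexplosive learning path to converge to it.

We answer both questions for nondegenerate Gaussian shocks. First, a stationary E-stable REE of the estimated form is learned with positive probability from every admissible initial condition.

The second answer is the main result. *Any smooth flow on a compact manifold without boundary, after an arbitrarily small $C^1$ perturbation, describes the long-run motion of a block of the least squares estimates in some determinate model (1.1).* This motion also has positive probability from every admissible initial condition. The orbit that is followed is random and has a density, so the estimates inherit the typical behavior of the flow, including chaos.

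The result plays the role for learning that the theorems of Sonnenschein (1973) and Debreu (1974) play for tâtonnement, and that of Boldrin and Montrucchio (1986) for optimal growth. Linearity, determinacy, E-stability and correct specification do not together make the global dynamics simple. As in those theorems, the economies are built for the purpose. Their dimension depends on the flow and the accuracy required, and they have roots close to the unit circle.

Section 2 gives the probabilistic results and Section 3 the main theorem. Section 4 shows that the attractors constructed here cannot exist under sufficiently weak feedback. Appendix 1 states the facts we use about invariant manifolds, and Appendix 2 contains the proofs.

## 2. The Algorithm and Basic Results

Let $z_t=(1,y_{t-1}')'$ and $\phi_t=(a_t,b_t)$. Recursive least squares is

$$R_{t+1}=R_t+\tfrac1{t+1}(z_tz_t'-R_t),\qquad \phi_{t+1}=\phi_t+\tfrac1{t+1}(y_t-\phi_tz_t)z_t'R_{t+1}^{-1}.$$

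The actual law of motion is

$$y_t=T(\phi_t)z_t+(I-\beta b_t)^{-1}v_t,\qquad T(a,b)=(T_a,T_b)=(I-\beta b)^{-1}(\alpha+\beta a,\ \delta). \tag{2.1}$$

We maintain two assumptions throughout.

**(A.1)** The $v_t$ are independent $N(0,\Omega)$, with $\Omega$ positive definite.

**(A.2)** The initial condition is *admissible*: learning starts at a date $L\ge1$ from given $(\phi_L,R_L,y_{L-1})$, with $R_L$ positive definite and $I-\beta b_L$ invertible.

It is convenient to use the state $\theta_t=(R_t,\phi_tR_t)$. With $H_t=(z_tz_t',\,y_tz_t')$, the algorithm becomes

$$t\theta_t=L\theta_L+\sum_{s=L}^{t-1}H_s. \tag{2.2}$$

**Lemma:** *The process is almost surely well defined. For each $t\ge L$, the law of $(y_L,\dots,y_t)$ is equivalent to Lebesgue measure.*

Write $\rho(\cdot)$ for the spectral radius. Let $\mathcal D$ be the set of $\theta$ for which $R$ is positive definite, $I-\beta b$ is invertible and $\rho(T_b)<1$. For $\theta\in\mathcal D$, let $M(\theta)$ be the stationary mean of $H_t$ when beliefs are held fixed. The associated differential equation is

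$$d\theta/d\tau=M(\theta)-\theta. \tag{2.3}$$

This is the equation of EH in different coordinates. We denote its flow by $\Phi_\tau$.

A compact invariant $C^1$ manifold $\mathcal N$ without boundary is *normally attracting with rates* $(\lambda,\chi)$, where $0\le\lambda<\chi$, if for some constant $C$:

- $D\Phi_\tau$ restricted to $T\mathcal N$ has norm at most $Ce^{\lambda|\tau|}$ for all $\tau$;
- the map induced by $D\Phi_\tau$ on the quotient by $T\mathcal N$ has norm at most $Ce^{-\chi\tau}$ for $\tau\ge0$.

We consider manifolds $\mathcal N\subset\mathcal D$ satisfying:

**(B.1)** $\mathcal N$ is normally attracting for (2.3), with $3\lambda<\chi\le1/10$.

**(B.2)** For some norm on $\mathbb R^n$, the operator norm of $T_b$ is less than one throughout $\mathcal N$.

**Theorem 1:** *Assume A and B, and let $\mathcal C$ be the event that $\operatorname{dist}(\theta_t,\mathcal N)\to0$.*

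*(i) $P(\mathcal C)>0$.*

*(ii) There is a constant $\chi_1>0$ such that, almost surely on $\mathcal C$,*
$$|\theta_t-\Phi_{\log t}(\zeta)|=O(t^{-\chi_1})$$
*for a random point $\zeta\in\mathcal N$. Given $\mathcal C$, the law of $\zeta$ is absolutely continuous with respect to volume on $\mathcal N$ and has full support.*

*(iii) $P(\mathcal C)\to1$ as $L\to\infty$, uniformly for $\theta_L$ in a neighborhood of $\mathcal N$ and $y_{L-1}$ in a bounded set.*

Convergence to attainable attractors and the shadowing of an algorithm by an exact orbit are established ideas in stochastic approximation (see Benaïm (1999)). Here we verify attainability for least squares, allow for unbounded endogenous regressors, and show that the orbit has a density.

Taking $\mathcal N$ to be a point answers the first question of the Introduction.

**Corollary 1.1:** *Let $\phi^*=(a^*,b^*)$ be a fixed point of $T$ with $\rho(b^*)<1$. Suppose that it is E-stable, meaning that all eigenvalues of $DT(\phi^*)$ have real parts less than one. Under (A.1), $\phi_t\to\phi^*$ with positive probability from every admissible initial condition.*

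## 3. Application to Determinate Models

### a. The main result

We call (1.1) *determinate* if $\beta b^2-b+\delta=0$ has a solution $b^*$ such that $I-\beta b^*$ is invertible and

$$\rho(b^*)<1,\qquad \rho(B^*)<1,\qquad\text{where } B^*=(I-\beta b^*)^{-1}\beta .$$

This is the usual saddlepoint condition. Under rational expectations, $y_t-b^*y_{t-1}$ solves a purely forward-looking equation with coefficient $B^*$. Hence there is exactly one solution bounded in mean, and we write $\phi^*$ for its coefficients. The eigenvalues of $DT(\phi^*)$ are those of $B^*$ and their products with those of $b^*$, so this REE is E-stable.

**Theorem 2:** *Let $g$ be a smooth vector field on a compact smooth manifold $\mathcal M$ without boundary, and let $\mathcal G$ be any $C^1$ neighborhood of $g$. There exist*

- *a determinate model (1.1) satisfying (A.1), with $\beta$ invertible,*
- *a $C^2$ vector field $\tilde g\in\mathcal G$, with flow $\Psi$,*
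- *a diagonal block $b^{11}$ of the matrix $b$, an embedding $\iota$ of $\mathcal M$ in the space of such blocks, and constants $\kappa,\chi_1>0$,*

*with the following properties.*

*(i) From every admissible initial condition, $\phi_t\to\phi^*$ with positive probability.*

*(ii) From every admissible initial condition, there is an event $\mathcal C$ of positive probability on which $(\phi_t,R_t)$ is bounded, $\phi_t$ does not converge, and*
$$|b^{11}_t-\iota(\Psi_{\kappa\log t}(\xi))|=O(t^{-\chi_1})$$
*for a random $\xi\in\mathcal M$. Given $\mathcal C$, the law of $\xi$ has a density and full support.*

*(iii) For $(\phi_L,R_L)$ in a nonempty open set, and any fixed $y_{L-1}$, $P(\mathcal C)\to1$ as $L\to\infty$.*

By (iii), nonconvergence does not depend on large early revisions of beliefs. For some initial beliefs, slow adaptation makes it nearly certain. The density in (ii) gives the following consequence.

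**Corollary 2.1:** *Let $\mathcal A$ be a transitive hyperbolic attractor of a smooth flow on a compact manifold without boundary. There is a determinate Gaussian model in which, from every admissible initial condition, the set of limit points of $b^{11}_t$ is homeomorphic to $\mathcal A$ with positive probability.*

The failure of convergence is robust to changes in the model.

**Corollary 2.2:** *The model of Theorem 2 has a neighborhood in the space of parameters $(\alpha,\beta,\delta,\Omega)$ in which every model is determinate, and in which convergence to the REE and bounded nonconvergence both have positive probability from every admissible initial condition. For $n=4$ there is a nonempty open set of determinate models in which the estimates approach a limit cycle with positive probability.*

### b. The economies

Split $y_t$ into $x_t,w_t\in\mathbb R^{2p}$. Apart from a final perturbation that makes $\beta$ invertible, the model is

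$$x_t=Ax_{t-1}+B(x^e_{t+1}-Ax_t)+v^1_t,\qquad w_t=rF_0w_{t-1}+v^2_t. \tag{3.1}$$

The shocks are independent, with covariances $\Sigma$ and $(1-r^2)I$. The matrix $F_0$ consists of $p$ planar rotations through distinct angles in $(0,\pi)$, and $r$ is slightly below one. Thus $w_t$ contains $p$ persistent cycles. The matrix $A$ is small, and $B$ is a stable matrix close to $F_0^{-1}$. In the REE, $x_t=Ax_{t-1}+v_t^1$.

Informally, the mechanism is as follows. A belief that $x$ responds to one of the cycles in $w$ is almost self-fulfilling. The small discrepancy makes the estimated response rotate slowly and, by itself, shrink. A regression on the whole history treats the rotating response as a serially correlated residual and attributes part of it to lagged $x$. This bias shifts the phase of the forecast, which can turn rotation into growth. The cycles interact because they share the same regressors.

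After rescaling, the squared amplitudes $u_j$ of the estimated responses approximately obey

$$\dot u_j=u_j\Big[-h_j+u_j\Big(K_{j0}+\sum_{l=1}^pK_{jl}u_l\Big)\Big],\qquad j=1,\dots,p. \tag{3.2}$$

Determinacy corresponds to $h_j>0$. The central calculation shows that it places *no restriction* on $K$, since every array $K$ is produced by a suitable $A$. Systems of the form (3.2) can in turn approximate any flow.

The smallest example has $p=1$ and $\dot u=-u(u-1)(u-2)$. The stable rest point $u=0$ is the REE. The stable rest point $u=2$ is a cycle of beliefs.

### c. Relationship to earlier nonconvergence results

The instability results of Grandmont and Laroque (1991) concern nonstochastic economies. So does the work of Zenner (1992), who found cycles and chaos in a linear model with least squares learning with the help of simulations. Bullard (1994) and Schönhofer (1999) obtain cycles and chaos in nonlinear overlapping generations models. There agents regress on a growing price level, so the effective gain does not vanish. In Hommes and Sorger (1998), agents fit a linear rule to a nonlinear economy.

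Theorem 2 uses none of these features. The economy is linear and stochastic, the regression has the correct form, and the moment matrix stays bounded and nonsingular. The REE is locally stable in exactly the sense of EH.

The strategy of realizing vector fields on invariant manifolds comes from other fields; see Poláčik (1995) and Vakulenko (2000). Our approximation step uses an argument from the theory of neural networks (Leshno et al. (1993)). The new step is the reduction of least squares learning to (3.2) with unrestricted $K$.

## 4. Global Dynamics under Weak Feedback

Some strength of feedback is necessary for these attractors. The following observation adapts the positive real argument of Ljung (1977).

**Proposition 1:** *If (1.1) is determinate and $\rho(B^*)<1/2$, the only nonempty compact invariant set of (2.3) in $\mathcal D$ is the rest point corresponding to the REE.*

This is a statement about the differential equation. It does not exclude explosive sample paths.

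## 5. Conclusions

With Gaussian shocks, E-stability has a non-local implication: a stationary REE satisfying it can be learned from any admissible initial condition. Yet even in determinate models, the outcomes competing with the REE can be as complicated as smooth dynamics allows. An almost sure convergence theorem for (1.1) therefore needs assumptions beyond determinacy and E-stability, even if attention is confined to bounded paths.

We have not bounded the dimension needed for a given flow, or the probabilities from a given initial condition. Our examples have $\rho(B^*)$ near one. Whether arbitrary flows can be obtained with $\rho(B^*)$ just above $1/2$ remains open.

## Appendix 1: Normally Attracting Manifolds

All ambient vector fields are smooth. We use three standard results.

**(F.1) Persistence** (Fenichel (1971); Hirsch, Pugh and Shub (1977, Theorem 4.1)). A normally attracting manifold is the largest invariant set in some neighborhood. Every sufficiently $C^1$-close vector field has a $C^1$-close normally attracting manifold, with rates as close as desired to the original ones.

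**(F.2) Asymptotic phase** (the same sources and Fenichel (1977)). If $3\lambda<\chi$, then $\mathcal N$ is $C^3$. Moreover, there is a $C^2$ retraction $\pi$ of a neighborhood onto $\mathcal N$ with $\pi\circ\Phi_\tau=\Phi_\tau\circ\pi$ for $\tau\ge0$.

**(F.3) Slow manifolds** (Fenichel (1979, Theorem 9.1)). Consider $\dot u=\varepsilon f_1(u,s,\varepsilon)$, $\dot s=f_2(u,s,\varepsilon)$. Suppose that $f_2(u,s_0(u),0)=0$ and that the eigenvalues of $\partial_sf_2$ there have negative real parts. Over compact sets of $u$, and for small $\varepsilon>0$, there is a locally invariant graph $s=s_\varepsilon(u)$, with $s_\varepsilon\to s_0$ in $C^2$. The linearized flow contracts transversally to it at a rate independent of $\varepsilon$.

We also need an elementary observation.

**(F.4) Nesting.** Let $\mathcal N$ have rates $(\lambda,\chi)$ within a locally invariant manifold $\mathcal S$. Suppose that the linearized flow along $\mathcal N$ contracts the quotient by $T\mathcal S$ at a rate greater than $\chi$. Then $\mathcal N$ has rates $(\lambda,\chi)$ in the whole space. Indeed, the linearized flow on the quotient by $T\mathcal N$ is block triangular, and variation of constants bounds the off-diagonal block.

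Applying (F.1) on the graph in (F.3), and then (F.4), gives the form we use.

**(F.5)** In the setting of (F.3), suppose that the reduced field $f_1(u,s_0(u),0)$ has a normally attracting manifold with rates $(\lambda,\chi)$. For small $\varepsilon>0$, the full system has a normally attracting manifold $C^1$-close to its lift by $s_0$. The rates are $\varepsilon$ times numbers arbitrarily close to $(\lambda,\chi)$.

## Appendix 2: Proofs of Results

### Proof of Lemma

If $I-\beta b_t$ is invertible, then $y_t$ has a nondegenerate Gaussian law given the past. By (2.2), $\det(I-\beta b_t)$ is a rational function of $y_L,\dots,y_{t-1}$. It is not identically zero, because the data $y_s=\phi_Lz_s$ leave the estimate at $\phi_L$. It therefore vanishes only on a Lebesgue null set. Both claims follow by induction. ∎

### Proof of Theorem 1

Fix $\lambda_1>\lambda$ and $\chi_1$ with $3\lambda_1<\chi_1<\chi$. In particular $\lambda_1<1/30$.

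Choose compact neighborhoods $Q\subset\operatorname{int}Q'$ of $\mathcal N$ in $\mathcal D$ such that, on $Q'$, the retraction $\pi$ is defined and $\|T_b\|\le\rho_0<1$ in the norm of (B.2). When $\theta_t\in Q'$,

$$|y_t|\le\rho_0|y_{t-1}|+C_1(1+|v_t|). \tag{a1}$$

Put $C_0=4C_1/(1-\rho_0)$. Block $k$ consists of the dates $k^2\le s<(k+1)^2$, and its logarithmic length is $\tau_k=2\log(1+1/k)$.

*Step 1: Typical shocks.* Let $\bar y_s(\theta)$ solve (2.1) during block $k$, with beliefs fixed at $\theta$ and $\bar y_{k^2-1}=0$. Let $\bar H_s(\theta)$ be the corresponding values of $H_s$, and put

$$Z_k(\theta)=\sum_{s\in\text{block }k}\big(\bar H_s(\theta)-M(\theta)\big).$$

Let $E_k$ be the event that $|v_s|\le k^{0.1}$ throughout the block and $\|Z_k\|_{C^1(Q)}\le k^{0.6}$. It depends only on the shocks in block $k$.

The process $\bar y_s$ and its derivatives in $\theta$ are affine in the shocks, with geometrically decaying weights. Hence $Z_k$ and its first two derivatives are polynomials of degree at most two in Gaussian variables, with mean $O(1)$ and variance $O(k)$, uniformly on $Q'$.

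For such polynomials, each $L^q$ norm is bounded by a constant times the $L^2$ norm (Janson (1997, Chapter 5)). Sobolev's inequality then gives $E\|Z_k\|^q_{C^1(Q)}\le C_qk^{q/2}$ for all large $q$. Markov's inequality and the Gaussian tail bound yield

$$P(E_k^c)=O(k^{-2}). \tag{a2}$$

*Step 2: One block.* Fix shocks in $E_k$, with $k$ large. Regard the variables in the block as functions of $(\theta,y)=(\theta_{k^2},y_{k^2-1})$, where $\theta\in Q$ and $|y|\le C_0k^{0.1}$. All $C^1$ norms in this step refer to these arguments.

We have $\theta_s-\theta=s^{-1}\sum_{k^2\le i<s}(H_i-\theta)$. Induction on $s$ gives

$$|y_s|\le C_0k^{0.1},\qquad \|y_s\|_{C^1}\le Ck^{0.1},\qquad \|\theta_s-\theta\|_{C^1}\le Ck^{-0.8}.$$

Indeed, as long as $\theta_i\in Q'$ and $|D\theta_i|\le2$, inequality (a1) and the differentiated form of (2.1) give the first two bounds. These imply $\|H_i\|_{C^1}\le Ck^{0.2}$, which gives the third bound and closes the induction.

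The difference $d_s=y_s-\bar y_s(\theta)$ therefore satisfies $d_s=T_b(\theta)d_{s-1}+O(k^{-0.7})$ in $C^1$, starting from $y$. For fixed $\rho_1\in(\rho_0,1)$,

$$\|d_s\|_{C^1}\le C\big(k^{-0.7}+k^{0.1}\rho_1^{\,s-k^2}\big).$$

It follows that $\sum_s\|H_s-\bar H_s\|_{C^1}\le Ck^{0.4}$. Using the bound on $Z_k$, the state $(\theta^+,y^+)$ at the start of the next block satisfies

$$\|\theta^+-\Phi_{\tau_k}(\theta)\|_{C^1}\le Ck^{-1.4},\qquad |\partial_\theta y^+|\le Ck^{0.1},\qquad |\partial_yy^+|\le\tfrac12. \tag{a3}$$

*Step 3: All later blocks.* Fix a large $K$, shocks in $\bigcap_{k\ge K}E_k$, and a value $y_{K^2-1}$ with $|y_{K^2-1}|\le C_0K^{0.1}$. Let $\theta=\theta_{K^2}$ vary in a small open neighborhood $\mathcal U$ of $\mathcal N$. Write

$$\theta^k=\theta_{k^2},\qquad \Xi_k=\partial\theta^k/\partial\theta,\qquad \bar\Xi_k=\max_{K\le j\le k}|\Xi_j|.$$

On $\mathcal N$ we have $\|D\Phi_\tau\|\le Ce^{\lambda\tau}$ for $\tau\ge0$. We can therefore fix an integer $m\ge2$ such that, near $\mathcal N$, the map $\Phi_{2\log m}$ multiplies distance to $\mathcal N$ by at most $m^{-2\chi_1}$ and has derivative of norm at most $\frac12m^{2\lambda_1}$.

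By (a3), $|\partial y_{k^2-1}/\partial\theta|\le Ck^{0.1}\bar\Xi_k$. For $k\le j\le mk$, as long as the path stays in $Q$, (a3) and Gronwall's inequality give

$$|\theta^j-\Phi_{2\log(j/k)}(\theta^k)|\le Ck^{-0.4},\qquad |\Xi_j-D\Phi_{2\log(j/k)}(\theta^k)\Xi_k|\le Ck^{-0.3}\bar\Xi_k.$$

Now iterate over $k=K,mK,m^2K,\dots$. If $\mathcal U$ is small and $K$ is large, the path never leaves $Q$, and

$$\operatorname{dist}(\theta^k,\mathcal N)\le C\big(\operatorname{dist}(\theta,\mathcal N)+K^{-0.4}\big)(k/K)^{-2\chi_1},\qquad \bar\Xi_k\le C(k/K)^{2\lambda_1}. \tag{a4}$$

Neither $\mathcal U$ nor the constants depend on $K$.

Together with (a2), this proves (iii). If $L$ is not a square, the first bounds of Step 2 show that $\theta_t$ moves by $o(1)$ before the next square, with probability tending to one.

*Step 4: The limiting orbit.* Continue in the setting of Step 3. Let $\pi_k=\Phi_{-2\log(k/K)}\circ\pi$ and $\zeta_k=\pi_k(\theta^k)$. By the tangential bound and the chain rule,

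$$|D\pi_k|\le C(k/K)^{2\lambda_1},\qquad |D^2\pi_k|\le C(k/K)^{4\lambda_1}.$$

By (F.2), $\zeta_k=\pi_{k+1}(\Phi_{\tau_k}\theta^k)$. Hence (a3) and (a4) give

$$|\zeta_{k+1}-\zeta_k|\le C(k/K)^{2\lambda_1}k^{-1.4},\qquad \|\zeta_{k+1}-\zeta_k\|_{C^1(\mathcal U)}\le C(k/K)^{6\lambda_1}k^{-1.3}.$$

Since $6\lambda_1<0.2$, the maps $\zeta_k$ converge in $C^1$ to a map $\zeta_\infty:\mathcal U\to\mathcal N$, and

$$\|\zeta_\infty-\pi\|_{C^1(\mathcal U)}\le CK^{-0.3}. \tag{a5}$$

Put $\zeta=\Phi_{-2\log K}(\zeta_\infty)$. Then $|\pi(\theta^k)-\Phi_{2\log k}(\zeta)|=O(k^{4\lambda_1-0.4})=O(k^{-0.2})$. Combining this with (a4) and Step 2 gives $|\theta_t-\Phi_{\log t}(\zeta)|=O(t^{-\chi_1})$.

By (a1), (a2) and the Borel–Cantelli lemma, the hypotheses of Step 3 hold for all large $K$, almost surely on $\mathcal C$. Thus $\zeta$ exists almost surely on $\mathcal C$. It equals $\lim_k\Phi_{-2\log k}\pi(\theta^k)$, so it does not depend on $K$.

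*Step 5: Positive probability and full support.* Fix $\zeta^0\in\mathcal N$ and let $\vartheta(t)=\Phi_{\log t}(\zeta^0)$. By (2.3), the derivative of $t\vartheta(t)$ is $M(\vartheta(t))$.

Construct a data sequence as follows. For each large $k$, choose shocks in $E_k$ and use $\bar y_s(\vartheta(k^2))$ as the data in block $k$. Choose the earlier data arbitrarily.

The sum of $H_s$ over block $k$ is then $(2k+1)M(\vartheta(k^2))+O(k^{0.6})$. The increment of $t\vartheta(t)$ over the block is $(2k+1)M(\vartheta(k^2))+O(1)$. Summing over blocks and using (2.2), we obtain for all large $K$

$$|\theta_{K^2}-\vartheta(K^2)|<CK^{-0.4},\qquad |y_{K^2-1}|<C_0K^{0.1}.$$

These inequalities define a nonempty open set of finite data sequences, which has positive probability by the Lemma. The independent event $\bigcap_{k\ge K}E_k$ also has positive probability for large $K$.

On the intersection, $\mathcal C$ occurs, and (a5) gives $|\zeta-\zeta^0|\le CK^{2\lambda_1-0.3}$. This bound tends to zero as $K\to\infty$, which proves (i) and full support.

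*Step 6: Absolute continuity.* Let $\mathcal E$ be the space of variations of $\theta$ that leave the entry $R_{11}$ unchanged and change the averages of $y_s$ and $y_{s-1}$ equally. The range of $M$ lies in a translate of $\mathcal E$. By (2.3), so does every compact invariant set. Hence $T\mathcal N\subset\mathcal E$.

Since $\pi$ is a retraction, (a5) shows that $\zeta_\infty$ is a submersion into $\mathcal N$ on each translate of $\mathcal E$ within $\mathcal U$, provided $\mathcal U$ is small and $K$ is large.

Given $y_{K^2-1}$, the state $\theta_{K^2}$ is a polynomial function of the earlier data, with values in a translate of $\mathcal E$. Varying $y_s$ in direction $h$ changes the sums of first moments, second moments and lagged cross moments at the rates

$$\big(h,\quad hy_s'+y_sh',\quad hy_{s-1}'+y_{s+1}h'\big).$$

These variations span $\mathcal E$ if the triples $(y_{s-1},y_s,y_{s+1})$ include $(0,0,0)$, $(0,\mathbf e,0)$ and $(\mathbf e,0,0)$ for each coordinate vector $\mathbf e$. For large $K$ the polynomial map therefore has full rank somewhere, and hence almost everywhere. By the Lemma, $\theta_{K^2}$ has a conditional density on this translate of $\mathcal E$.

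Now condition also on the later shocks, which are independent of these data. Preimages of null sets under submersions are null. Thus the probability that the hypotheses of Step 3 hold at $K$ and that $\zeta$ lies in a given null set is zero. Taking the union over $K$ completes the proof. ∎

### Proof of Corollary 1.1

In the coordinates $(\phi,R)$, equation (2.3) is

$$\dot\phi=(T(\phi)-\phi)M_z(\phi)R^{-1},\qquad \dot R=M_z(\phi)-R,$$

where $M_z=Ez_tz_t'$ is positive definite by (A.1). At the rest point the Jacobian is block triangular, with diagonal blocks $DT(\phi^*)-I$ and $-I$. So (B.1) holds with $\lambda=0$. Condition (B.2) follows from $\rho(b^*)<1$. Apply Theorem 1. ∎

### Proof of Theorem 2

*Step 1: Realizing $g$ in (3.2).* Embed $\mathcal M$ in $(0,\infty)^d$, and let $\mathrm{pr}$ be the nearest-point projection onto it. Near $\mathcal M$, define

$$\hat g(u)=g(\mathrm{pr}\,u)-\chi_0(u-\mathrm{pr}\,u).$$

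Distance to $\mathcal M$ decays at rate $\chi_0$. For large $\chi_0$, therefore, $\mathcal M$ is normally attracting with $3\lambda<\chi$. Fix a small compact neighborhood $W\subset(0,\infty)^d$ of $\mathcal M$.

Let $\Upsilon(s)=(s+\sqrt{s^2-4})/2$ for $s>2$. The functions $\Upsilon(\gamma\cdot u+s)$ whose arguments exceed $2$ on $W$ span a space that approximates every smooth function in $C^1$ on $W$. To see this, take repeated difference quotients in $\gamma$ at $\gamma=0$. The closure of the span contains $\Upsilon^{(k)}(s)$ times each monomial of degree $k$. Since $\Upsilon$ is not a polynomial, the closure contains all polynomials, which proves the claim.

We can therefore choose affine functions $s_l>2$ on $W$, for $l=d+1,\dots,p$, and coefficients $K_{jl}$, such that the field

$$-u_j+u_j^2\sum_{l>d}K_{jl}\Upsilon(s_l(u_1,\dots,u_d)),\qquad j\le d, \tag{a6}$$

is as $C^1$-close to $\hat g$ as we wish. Consider the system

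$$\dot u_j=u_j\Big[-1+u_j\sum_{l>d}K_{jl}u_l\Big]\quad(j\le d),\qquad \dot u_l=h\,u_l\big[-1+u_l(s_l-u_l)\big]\quad(l>d).$$

It has the form (3.2), with all $h_j>0$. The equation for $u_l$ has the rest point $\Upsilon(s_l)$, where its derivative is $-h\Upsilon(s_l)\sqrt{s_l^2-4}<0$. For large $h$ these variables are fast, and the reduced field is (a6).

By (F.1) and (F.5), the system has a normally attracting manifold $\mathcal N_1\subset(0,\infty)^p$ with $3\lambda<\chi$. The map $u\mapsto\mathrm{pr}(u_1,\dots,u_d)$ identifies $\mathcal N_1$ with $\mathcal M$, and the induced field is as $C^1$-close to $g$ as we wish. From now on $p$, $(h_j)$ and $K$ are fixed.

*Step 2: The learning equation at $r=1$.* In model (3.1), put $\omega_t=(1,w_t')'$ and $F=\operatorname{diag}(1,F_0)$. Write the forecast as $x^e_{t+1}=b^{11}x_t+c\,\omega_t$, and define

$$\Delta=b^{11}-A,\qquad D=(I-B\Delta)^{-1},\qquad G=DA,\qquad V=GVG'+D\Sigma D'.$$

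For fixed beliefs,

$$x_t=\sum_{i\ge0}G^iD(Bc\,\omega_{t-i}+v^1_{t-i}),\qquad E\omega_t\omega_s'=\operatorname{diag}(1,rF_0)^{t-s}\quad(t\ge s).$$

On compact sets where $\|G\|<1$, the resulting series for $M(\theta)$ converge with their derivatives, uniformly in $0\le r\le1$. So (2.3) has a $C^1$ limit as $r\uparrow1$. We study this limit first.

Its moments are those obtained by setting $\omega_t=F\omega_{t-1}$ and $x_t=m\omega_t+\tilde x_t$. Here $\tilde x$ is uncorrelated with $\omega$, has variance $V$ and first autocovariance $GV$, and the matrix $m$ solves

$$(I-B\Delta)m=AmF^{-1}+Bc. \tag{a7}$$

Explicitly,

$$E\omega_{t-1}\omega_{t-1}'=I,\quad E\omega_t\omega_{t-1}'=F,\quad Ex_{t-1}\omega_{t-1}'=m,\quad Ex_t\omega_{t-1}'=mF,\quad E\omega_tx_{t-1}'=Fm',$$
$$Ex_{t-1}x_{t-1}'=mm'+V,\qquad Ex_tx_{t-1}'=mFm'+GV.$$

Let $\mathcal L$ be the affine space of states whose entries corresponding to the first line are $I,F,\mu,\mu F,F\mu'$ for some matrix $\mu$. Since $M$ takes values in $\mathcal L$, this space is invariant and the flow contracts transversally to it at rate one.

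On $\mathcal L$, write the two remaining entries as $\mu\mu'+S$ and $\mu F\mu'+U$. Then $R$ is positive definite exactly when $S$ is. The normal equations give

$$b^{11}=US^{-1},\qquad c=\mu F-b^{11}\mu.$$

Put

$$\nu=m-\mu,\qquad \psi=\mu-A\mu F^{-1},\qquad f=B\psi F-\psi,\qquad q=\nu-A\nu F^{-1}.$$

Substituting for $c$ in (a7) yields

$$q=f+B\Delta\nu. \tag{a8}$$

Since $\dot\mu=\nu$ and $\dot\psi=q$, equation (2.3) on $\mathcal L$ becomes

$$\dot f=BqF-q,\qquad \dot S=\nu\nu'+V-S,\qquad \dot U=\nu F\nu'+GV-U. \tag{a9}$$

For small $A$ and $\Delta$, (a8) determines $\nu$ and $q$ smoothly from $(f,S,U)$. If $\rho(A)<1$ and $\rho(B)<1$, the map $\mu\mapsto f$ is a linear isomorphism, so (a9) is equivalent to (2.3) on $\mathcal L$. The advantage of (a9) is that it remains smooth at $B=F_0^{-1}$.

*Step 3: Slow and fast variables.* Choose orthonormal complex eigenvectors $e_j$ of $F_0$, for $j=\pm1,\dots,\pm p$, with eigenvalues $\varphi_j$ and $e_{-j}=\bar e_j$. For $F$, add the eigenvector $e_0$ with $\varphi_0=1$. All these eigenvalues are distinct and have modulus one. Matrix entries now refer to these bases, and in Steps 3 and 4 a star denotes the conjugate transpose.

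Define the real matrix $B$ by

$$Be_j=\bar\varphi_j(1+\varepsilon\Lambda_j)e_j,\qquad \Lambda_{-j}=\bar\Lambda_j,$$

where the $\Lambda_j$ will be chosen in Step 5. Then

$$\dot f_{jj}=\varepsilon\Lambda_jq_{jj},\qquad \dot f_{ij}=\big(\bar\varphi_i\varphi_j(1+\varepsilon\Lambda_i)-1\big)q_{ij}\quad(i\ne j).$$

The slow variables are $f_{11},\dots,f_{pp}\in\mathbb C$. The fast variables are $S$, $U$ and the off-diagonal entries of $f$. We set $\varepsilon=0$ until Step 5.

At $A=0$, $f=0$, $U=0$, $S=\Sigma$, the fast Jacobian is block triangular. Its eigenvalues are $-1$ and $\bar\varphi_i\varphi_j-1$ for $i\ne j$, all with negative real parts. For small $A$ and small $(f_{jj})$, the fast system thus has a smooth family of rest points satisfying the hypothesis of (F.3). We now calculate them.

At such a point $q$ has only diagonal entries. Put

$$J_j=J_{-j}=|q_{jj}|^2,\qquad \ell_j=(I-\bar\varphi_jA)^{-1}e_j.$$

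Then $\nu e_0=0$ and $\nu e_j=q_{jj}\ell_j$. With sums running over $j=\pm1,\dots,\pm p$,

$$S=V+\sum J_j\ell_j\ell_j^*,\qquad U=GV+\sum\varphi_jJ_j\ell_j\ell_j^*.$$

Use the identities $\Delta S=U-AS$, $\ G-A=B\Delta G$ and $(\varphi_jI-A)\ell_j=\varphi_je_j$. They give

$$\Delta S=B\Delta GV+\sum\varphi_jJ_je_j\ell_j^*.$$

At $(A,J,\Delta)=0$, the derivative of this equation in $\Delta$ is right multiplication by $\Sigma$. It therefore determines $\Delta$ as a smooth function of $(A,J)$ near zero. Its $j$th row gives

$$e_j^*B\Delta=J_j\ell_j^*(S-\bar\varphi_jGV)^{-1}. \tag{a10}$$

By (a8),

$$f_{jj}=(1-\sigma_j)q_{jj},\qquad \sigma_j=J_j\,\ell_j^*(S-\bar\varphi_jGV)^{-1}\ell_j.$$

In particular, $(q_{jj})\mapsto(f_{jj})$ is a local diffeomorphism at zero. The reduced equation, in time $\varepsilon\tau$, is

$$\dot f_{jj}=\frac{\Lambda_j}{1-\sigma_j}\,f_{jj}. \tag{a11}$$

*Step 4: The coefficients are unrestricted.* When $A=0$ we have $G=0$, so $\sigma_j$ is real. Hence

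$$\operatorname{Im}\sigma_j=J_j\Big(\mathcal K_{j0}(A)+\sum_{l=1}^p\mathcal K_{jl}(A)J_l+O(|A||J|^2)\Big), \tag{a12}$$

where $\mathcal K$ and the remainder are smooth and $\mathcal K(0)=0$. We claim that, for a suitable $\Sigma$, the derivative of $\mathcal K$ at zero maps onto $\mathbb R^{p\times(p+1)}$.

Since $S$ is Hermitian, $\ell_j^*S^{-1}\ell_j$ is real for every $A$. To first order in $A$, therefore,

$$\operatorname{Im}\sigma_j=J_j\operatorname{Im}\big(\bar\varphi_j\,e_j^*S^{-1}DAVS^{-1}e_j\big),$$

with $S,D,V$ evaluated at $A=0$.

Let $\mathsf J=\sum J_je_je_j^*$ and $P=\Sigma^{-1}$. At $A=0$ we have $S=V+\mathsf J$, and (a10) gives $B\Delta=\mathsf JS^{-1}$. Thus $D^{-1}=VS^{-1}$. Since also $V=D\Sigma D'$,

$$D^{-1}=I-\mathsf JP+O(|J|^2),\qquad V^{-1}=P-2P\mathsf JP+O(|J|^2).$$

Writing $X=PA$, we obtain

$$S^{-1}DAVS^{-1}=V^{-1}AD^{-1}=X-2P\mathsf JX-X\mathsf JP+O(|J|^2). \tag{a13}$$

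Now choose $P=I+\mathbf 1\mathbf 1'$, where $\mathbf 1=\sum e_j$ is a real vector. Its diagonal entries are $2$ and all its other entries are $1$.

For $1\le j,l\le p$, let $X_{jj}$ and $Y_{jl}=X_{j,-l}$ be arbitrary complex numbers, and set $X_{jl}=0$ for $j\ne l$. Fill in the remaining rows by $X_{-j,-i}=\overline{X_{ji}}$. This makes $X$, and hence $A$, a real matrix. By (a13), the derivative of $\mathcal K$ in this direction is

$$d\mathcal K_{j0}=\operatorname{Im}(\bar\varphi_jX_{jj}),\qquad d\mathcal K_{jl}=-\operatorname{Im}\big(\bar\varphi_j(Y+2Y^*)_{jl}\big)-6\cdot 1_{\{j=l\}}\,d\mathcal K_{j0}.$$

The real-linear map $Y\mapsto Y+2Y^*$ is invertible: it multiplies Hermitian matrices by $3$ and skew-Hermitian matrices by $-1$. All these derivatives can therefore be prescribed independently, which proves the claim.

By the submersion theorem, for each small $\eta>0$ there is a real matrix $A=O(\eta)$ with

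$$\mathcal K_{j0}(A)=\eta^2K_{j0},\qquad \mathcal K_{jl}(A)=\eta K_{jl}\quad(l\ge1).$$

*Step 5: Choosing the parameters.* Take this $A$ and set, for $j=1,\dots,p$,

$$\Lambda_j=-\tfrac12(\eta^3h_j+\mathrm i),\qquad u_j=|f_{jj}|^2/\eta.$$

The following estimates hold in $C^1$ on compact sets of $u$. From $\eta u_j=J_j|1-\sigma_j|^2$ we get $J=\eta u+O(\eta^2)$ and $\sigma_j=O(\eta)$. By (a12),

$$\operatorname{Im}\sigma_j=\eta^3u_j\Big(K_{j0}+\sum_lK_{jl}u_l\Big)+O(\eta^4).$$

Equation (a11) becomes

$$\dot u_j=\eta^3\Big\{u_j\Big[-h_j+u_j\Big(K_{j0}+\sum_lK_{jl}u_l\Big)\Big]+O(\eta)\Big\},\qquad (\arg f_{jj})^{\textstyle\cdot}=-\tfrac12+O(\eta). \tag{a14}$$

The right-hand sides depend only on $u$. Also, (a10) gives

$$\eta^{-1}B\Delta\Sigma=\sum u_{|j|}e_je_j^*+O(\eta). \tag{a15}$$

We fix the remaining parameters in the following order. Each choice preserves the strict inequality $3\lambda<\chi$.

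(a) *Choose $\eta$ small.* By (F.1), the $u$ equation in (a14) has a normally attracting manifold near $\mathcal N_1$. By (a15), $b^{11}$ embeds this manifold in the space of blocks. Its product with the torus $\mathbb T^p$ of angles is normally attracting for (a14). Indeed, angular variations are integrals of bounded multiples of the variations in $u$, so $\lambda$ need be increased only by an arbitrarily small amount.

(b) *Choose $\varepsilon>0$ small.* By (F.5), we obtain a normally attracting manifold for (a9), with $\chi<1/10$. Moreover,
$$|1+\varepsilon\Lambda_j|^2=1-\varepsilon\eta^3h_j+\varepsilon^2|\Lambda_j|^2<1,$$
so $\rho(B)<1$. We may therefore return from $f$ to $\mu$. By (F.4), the manifold is normally attracting in the full state space of the $r=1$ equation. On it, $S$ is positive definite and $G=O(\eta)$.

(c) *Choose $r<1$ close to one.* The manifold persists by (F.1). The matrix $T_b$ is block triangular with diagonal blocks $G$ and $rF_0$. So (B.2) holds in a norm that gives sufficiently small weight to $x$.

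(d) *Make $\beta$ invertible.* Put $b^*=\operatorname{diag}(A,rF_0)$ and $B^*=\operatorname{diag}(B,\varsigma I)$, and define
$$\alpha=0,\qquad (\beta,\ \delta,\ v_t)=(I+B^*b^*)^{-1}\Big(B^*,\ b^*,\ \begin{pmatrix}v^1_t\\ v^2_t\end{pmatrix}\Big).$$
For $\varsigma=0$ this is (3.1). Direct substitution shows that $\beta b^{*2}-b^*+\delta=0$ and $(I-\beta b^*)^{-1}\beta=B^*$. For small $\varsigma>0$, the model is therefore determinate and $\beta$ is invertible. By (F.1), it has a manifold $\mathcal N$ satisfying (B.1) and (B.2).

*Step 6: The flow on $\mathcal N$.* Read $\mu$ from the entry of $\theta$ that averages $x_{t-1}\omega_{t-1}'$. Then

$$\Pi(\theta)=\big(\mathrm{pr}(u_1,\dots,u_d),\ \arg f_{11},\dots,\arg f_{pp}\big)$$

is smooth near $\mathcal N$. At each stage of Step 5, the manifold changes by an arbitrarily small amount in $C^1$. So does the suitably rescaled derivative of $\Pi$ along the flow; in (b) this uses the fact that $\Pi$ depends only on the slow variables.

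Hence $\Pi$ maps $\mathcal N$ diffeomorphically onto $\mathcal M\times\mathbb T^p$. The $\mathcal M$ component of the induced field, divided by $\kappa=\varepsilon\eta^3$, is as $C^1$-close to $g$ as we wish. The angular velocities are nonzero.

Rotating the $p$ planes of $w$ independently is a symmetry of the model. The resulting action of $\mathbb T^p$ on $\theta$ commutes with the flow, fixes $u$ and $b^{11}$, and translates the angles. Since $\mathcal N$ is the largest invariant set in a neighborhood, it is preserved by rotations near the identity, and hence by all rotations.

Consequently, the $\mathcal M$ component of the field and the value of $b^{11}$ on $\mathcal N$ do not depend on the angles. They define $\kappa\tilde g$ and $\iota$. We have $\tilde g\in\mathcal G$, and $\tilde g$ is $C^2$ by (F.2). The map $\iota$ is $C^1$-close to the embedding found in (a), so it is an embedding.

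Part (i) now follows from Corollary 1.1. For (ii) and (iii), apply Theorem 1 and let $\xi$ be the $\mathcal M$ component of $\Pi(\zeta)$. Boundedness follows from the compactness of $\mathcal N\subset\mathcal D$.

Finally, suppose that $\phi_t$ converged on $\mathcal C$. Then $M$ would be constant on the $\omega$-limit set of $\zeta$, and by (2.3) that set would be a rest point. This is impossible because the angular velocities are nonzero. ∎

### Proof of Corollary 2.1

Hyperbolic attractors are structurally stable. If $\mathcal G$ is small enough, $\tilde g$ therefore has a transitive hyperbolic attractor homeomorphic to $\mathcal A$.

For a $C^2$ flow, almost every orbit in the basin of such an attractor is equidistributed with respect to a measure whose support is the whole attractor (Bowen and Ruelle (1975)). Since $\xi$ has a density and full support, its $\omega$-limit set is the whole attractor with positive probability. The increments of $\kappa\log t$ tend to zero, so the limit points of $b_t^{11}$ form the image of this set under $\iota$. ∎

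### Proof of Corollary 2.2

Determinacy is an open condition. This follows from the implicit function theorem, since $DT(\phi^*)-I$ is invertible. The field in (2.3) depends smoothly on the parameters. Hence a manifold satisfying B and containing no rest point persists under small perturbations. Apply Theorem 1, Corollary 1.1 and the last paragraph of the proof of Theorem 2.

For $n=4$, carry out Steps 2–5 of that proof with $p=1$, $h_1=2$, $K_{10}=3$, $K_{11}=-1$ and $\mathcal N_1=\{2\}$. The resulting manifold is a circle without rest points. ∎

### Proof of Proposition 1

Since $\rho(2B^*)<1$, there is an inner product $\langle x,y\rangle=x'P_0y$ in which $\|B^*\|\le1/2$. Put $\tilde\phi=\phi-\phi^*$. For fixed beliefs,

$$y_t=\phi^*z_t+B^*\tilde\phi z_{t+1}+(I-\beta b^*)^{-1}v_t.$$

Equation (2.3) gives $\dot\phi R=E(y_t-\phi z_t)z_t'$ and $\dot R=Ez_tz_t'-R$. Therefore $\mathcal W=\operatorname{tr}(P_0\tilde\phi R\tilde\phi')$ satisfies

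$$\dot{\mathcal W}=2E\langle B^*\tilde\phi z_{t+1},\tilde\phi z_t\rangle-E|\tilde\phi z_t|^2-\mathcal W\le-\mathcal W,$$

by stationarity and the Cauchy–Schwarz inequality. On a compact invariant set, $\mathcal W$ is bounded in backward time and so must vanish. Thus $\phi=\phi^*$ there, and the equation for $R$ forces $R=M_z(\phi^*)$. ∎
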